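# THE PRICE OF NOT KNOWING THE BEST $L_1$ KERNEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R_n(f)$ be the least expected $L_1$ error of a kernel density estimate when the kernel is arbitrary and is chosen with knowledge of the density $f$. We determine how much of this performance can be recovered from the data, for densities on $[0,1]$ whose $L_1$ modulus of continuity is $O(h^s)$ for some unspecified $s>0$. If $R_n(f)=O(n^{-\gamma})$ with $0<\gamma<1/2$, then one estimate, which uses neither $\gamma$ nor $s$, has expected error $O(n^{-\theta})$, where

$$\theta=\frac{2\gamma^2}{1-2\gamma+4\gamma^2}.$$

Conversely, for every sequence of estimates there is such a density at which the expected error exceeds a constant times $n^{-\theta}$ for all large $n$. Since $\theta<\gamma$, no rule for choosing a kernel is universally nearly optimal in $L_1$. Under a moment condition, the upper bound extends to the real line at the cost of a factor $\log n$.

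KEY WORDS AND PHRASES. Density estimation, $L_1$ error, optimal kernel, characteristic function, adaptation, lower bounds.

AMS SUBJECT CLASSIFICATIONS. 62G07, 62C20, 42A38.

## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on the real line. A **kernel** is a real integrable function $K$ with $\int K=1$. It defines the estimate

$$f_{n,K}(x)=\frac1n\sum_{i=1}^nK(x-X_i)$$

of Rosenblatt (1956) and Parzen (1962), the bandwidth being absorbed in $K$. Our subject is the quantity

$$R_n=R_n(f)\stackrel{\rm def}{=}\inf_K\mathbf E\left\{\int|f_{n,K}-f|\right\}.$$

Devroye (1988) proposed lower bounds for such errors as measures of the difficulty of $f$, on the model of the $L_2$ formula of Watson and Leadbetter (1963). He observed that a good lower bound should lead to an actual estimate that nearly reaches it, as it did in the $L_2$ work of Davis (1975, 1977). He carried this out for some families of very smooth densities, and left open the existence of a universally nearly optimal $L_1$ kernel. The most liberal form of that question allows any use of the data. How close to $R_n(f)$ can we come without knowing $f$?

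We answer this in terms of rates. For a large class of rates $\rho$, and for densities on $[0,1]$ with an arbitrarily small amount of smoothness, the best rate that can be guaranteed when $R_n(f)=O(\rho(n))$ is

$$\rho^*(n)\stackrel{\rm def}{=}\inf_{m\ge1}\max\left(\rho\big(\rho(m)^{-2}\big),\ \rho(m)\sqrt{m/n}\right).\tag{1}$$

The upper and lower bounds agree up to constants. For example, $n^{-2/5}$ becomes $n^{-8/21}$. Thus a power of $n$ is lost, but a polynomial rate always survives.

Earlier $L_1$ results compare an estimate with a restricted family of kernels. Devroye (1992) compared superkernels with other kernels of fixed shape for certain analytic densities. Devroye and Lugosi (1996, 1997, 2001) selected the bandwidth, or the kernel from a family of limited complexity, at the cost of a constant factor. They also proved that location-dependent bandwidths cannot be tuned in this way (Devroye and Lugosi, 2000), but those estimates are not of the form $f_{n,K}$. The selection rule of Goldenshluger and Lepski (2011) has a leading factor that grows with $\int|K|$, which we leave unrestricted.

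For squared error in the Gaussian sequence model, thresholding matches the best diagonal linear rule up to a logarithm (Donoho and Johnstone, 1994). Juditsky and Nemirovski (2009) studied adaptation to an unknown convolution filter for signals in Gaussian noise, and we borrow their device of convolving two good filters. For pointwise loss, Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) showed that the price of adaptation is at least proportional to the normalized $\ell_2$ norm of the filter. This is the closest relative of Theorem 4 below. Bounds for $\ell_2$ loss under an additional shift-invariance assumption are due to Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018) and Ostrovskii (2024). Finally, describing a class of functions by the rate that a method achieves on it is the maxiset point of view of Kerkyacharian and Picard (2002). We know of no earlier determination of the attainable $L_1$ rate when the competitor is the best of all kernels.

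## 2. The main results.

An **estimate** $g_n$ is any measurable function of $X_1,\ldots,X_n$ with values in $L_1$. Write $I_l=[l,l+1)$ for integer $l$, and

$$\omega(h)=\sup_{|y|\le h}\int|f(x+y)-f(x)|\,dx,\qquad \kappa=\max_l\int_{I_l}\min(f,1),\qquad p_l=\int_{I_l}f .$$

Every density has $0<\kappa\le1$. We say that $f$ has **positive smoothness** if $\omega(h)=O(h^s)$ for some $s>0$. This allows jumps and power singularities.

A function $\rho:[1,\infty)\to(0,1]$ is an **admissible rate** if $\rho(1)=1$ and there are constants $0<\gamma_1\le\gamma_2<1/2$ such that

$$\lambda^{-\gamma_2}\le\frac{\rho(\lambda x)}{\rho(x)}\le\lambda^{-\gamma_1}\qquad(x,\lambda\ge1).\tag{2}$$

The infimum in (1) is over real $m$. We write $a_n\asymp b_n$ when the ratio stays between two positive constants.

THEOREM 1. *Let $\rho$ be an admissible rate.*

*(i) There is a sequence of estimates $g_n$, not depending on $\rho$, such that*

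$$\mathbf E\left\{\int|g_n-f|\right\}=O(\rho^*(n))$$

*for every density $f$ on $[0,1]$ that has positive smoothness and satisfies $R_n(f)=O(\rho(n))$.*

*(ii) There is a sequence of estimates, not depending on $\rho$, with expected error $O(\rho^*(n)\log n)$ for every density $f$ on the line that has positive smoothness, has a finite absolute moment of some order greater than one, and satisfies $R_n(f)=O(\rho(n))$.*

*(iii) For every sequence of estimates $g_n$ there is a density $f$ on $[0,1]$, of positive smoothness, such that $R_n(f)\asymp\rho(n)$ and*

$$\liminf_{n\to\infty}\frac1{\rho^*(n)}\mathbf E\left\{\int|g_n-f|\right\}>0 .$$

The upper bounds come from two inequalities that assume nothing about rates or smoothness. In both, $C$ is an absolute constant.

THEOREM 2. *For all integers $n,T\ge2$ there is an estimate $g_n$ such that, for every density $f$ on $[0,1]$ and all positive integers $k,m$,*

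$$\mathbf E\left\{\int|g_n-f|\right\}\le\frac C{\kappa^2}\left(R_k+\sqrt k\,R_kR_m+R_m\sqrt{\frac mn}+R_k\sqrt{\frac{k\log T}n}\right)+C\omega(1/T).$$

THEOREM 3. *For every $n\ge3$ there is an estimate $g_n$ such that, for every density $f$ on the line with $\sum_l\sqrt{p_l}<\infty$ and all integers $1\le k,m\le n^2$,*

$$\mathbf E\left\{\int|g_n-f|\right\}\le\frac C{\kappa^2}\left(R_k+\sqrt k\,R_kR_m+R_m\sqrt{\frac mn}\,\log n\sum_l\sqrt{p_l}\right)+C\omega(n^{-\log n}).$$

These inequalities use the best kernels at two sample sizes, $k$ and $m$. If $R_n$ is controlled only at the actual sample size, the loss is greater.

THEOREM 4. *Fix $0<\gamma<1/2$ and a sufficiently large constant $C_0$, depending on $\gamma$. Let $\mathcal F_n$ consist of the densities on $[0,1]$ with $\kappa\ge1/C_0$, $\omega(h)\le C_0nh$ for all $h>0$, and $R_n(f)\le C_0n^{-\gamma}$. Then, as $n\to\infty$,*

$$\inf_{g_n}\sup_{f\in\mathcal F_n}\mathbf E\left\{\int|g_n-f|\right\}\asymp\min\left(1,n^{1/2-2\gamma}\right).$$

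Section 3 contains some consequences. After the lemmas of section 4, we prove the upper bounds in section 5 and the lower bounds in section 6.

## 3. Discussion of the theorems.

**Polynomial rates.** If $\rho(x)=x^{-\gamma}$, the two terms in (1) are $m^{-2\gamma^2}$ and $m^{1/2-\gamma}n^{-1/2}$. Equating them gives $\rho^*(n)=n^{-\theta}$, where

$$\theta=\frac{2\gamma^2}{1-2\gamma+4\gamma^2},\qquad\gamma-\theta=\frac{\gamma(1-2\gamma)^2}{1-2\gamma+4\gamma^2}>0 .$$

The familiar exponent $s/(2s+1)$ is turned into $2s^2/(4s^2+2s+1)$. In particular, $1/3$, $2/5$ and $4/9$ become $2/7$, $8/21$ and $32/73$. □

**No kernel is universally nearly optimal.** Theorem 1(iii) covers every kernel estimate whose shape and bandwidth are chosen from the data. For $\rho(x)=x^{-\gamma}$, put $\beta=\gamma/(1-2\gamma)$. The density (9) used in the proof has $q$ continuous derivatives when $\beta>q+1$. So, for each finite $q$, every sequence of estimates misses $R_n(f)$ by a power of $n$ at some compactly supported $C^q$ density, and does so for all large $n$. □

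**Comparison with $L_2$.** By (11), the characteristic function of that density satisfies $|\varphi(t)|\asymp(1+|t|)^{-\beta}$. This is the regular algebraic decay under which the $L_2$ theory works well. For $\beta>1/2$, the Watson–Leadbetter bound is of order $n^{-1+1/(2\beta)}$, and Davis's kernel with bandwidth $n^{-1/(2\beta)}$ has mean integrated squared error of the same order. Hence the $L_1$ analogue of her result fails at densities where the $L_2$ result holds. □

**Where the loss comes from.** The difficult densities consist of a sharp peak and a small, rough perturbation. Someone who knows $f$ can store a magnified copy of the perturbation in the kernel. Convolution with the peak then reproduces it, much as a reference point source reproduces an object in Fourier holography. This works for perturbations that are too fine to be estimated. Theorem 2 says that no other use of the knowledge of $f$ gains more. Theorem 4 gives the extreme case: at a single sample size, the best kernel may have error $O(n^{-1/4})$ throughout a class on which the minimax error stays bounded away from zero. □

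**Nearly parametric rates.** Let $f$ satisfy the smoothness and moment conditions of Theorem 1(ii), and suppose that $R_n=O(n^{-1/2}\log^an)$. Theorem 3 with $k=m=n$ gives expected error $O(n^{-1/2}\log^{\max(2a,a+1)}n)$. The power of $n$ therefore disappears in the range where Devroye (1988) found his general bound to be attainable. □

**Scope.** The infimum defining $R_n$ puts no bound on $\int|K|$. Our upper bounds apply a fortiori to smaller classes, such as the regular sequences of Devroye (1988), but the lower bounds make no assertion about those classes. We do not know whether the logarithm in Theorem 1(ii) is needed, and we make no claim of computational efficiency. □

## 4. Some technical lemmas.

We write $\|\cdot\|_p$ for the $L_p$ norm, $\hat g(t)=\int e^{itx}g(x)\,dx$, and $\varphi=\hat f$. The letter $C$ denotes constants that may change from line to line. They are absolute, except in the proofs of Theorems 1 and 4 and in section 6. We shall use

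$$\frac1{\sqrt{528\,n}}\le R_n\le2,\tag{3}$$

where the first inequality is due to Devroye (1989). The norm

$$\|G\|_W\stackrel{\rm def}{=}\sum_l\left(\int_{I_l}G^2\right)^{1/2}$$

dominates both $\|G\|_1$ and $\|G\|_2$.

A nearly optimal kernel need not be square integrable, or concentrated near the origin. The first lemma replaces it by a manageable function. The splitting into an $L_1$ part and an $L_2$ part is of the kind studied by Johnson and Schechtman (1989).

LEMMA 1. *There is an absolute constant $C_1\ge\sqrt{528}$ with the following property. For any density $f$ and any $n\ge1$, put $a_n=C_1R_n/\kappa$. Then some real function $G$ satisfies*

$$\|f-G*f\|_1\le a_n,\qquad\|G\|_W\le\sqrt n\,a_n .$$

PROOF. Take a kernel $K$ with expected error at most $2R_n$. By Jensen's inequality, $\|f-K*f\|_1\le2R_n$. Hence $\mathbf E\|f_{n,K}-K*f\|_1\le4R_n$ and $\|K*f\|_1\le5$. For independent centered variables $Y_i$, symmetrization and Khintchine's inequality (Szarek, 1976) give $\mathbf E(\sum Y_i^2)^{1/2}\le\sqrt8\,\mathbf E|\sum Y_i|$. Together with (3), this yields

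$$Q\stackrel{\rm def}{=}\int\mathbf E\Big(\sum_iK^2(x-X_i)\Big)^{1/2}dx\le4\sqrt8\,nR_n+5\sqrt n\le CnR_n .$$

Let $h$ be $\min(f,1)$ restricted to an interval at which $\kappa$ is attained. Given the data, draw independent marks $\xi_i\in\{0,1\}$ with means $h(X_i)/f(X_i)$. Put $K_l=K1_{I_l}$ and $Z_l(x)=\sum_i\xi_iK_l^2(x-X_i)$. For almost every $x$, at most two of the $Z_l(x)$ can be nonzero. Thus the numbers $Q_l=\int\mathbf E\sqrt{Z_l}$ satisfy $\sum_lQ_l\le2Q$.

Fix $l$. Let $t\ge0$ be the least number for which $D=\{|K_l|>t\}$ has measure at most $1/n$. Let $G_l$ be $K_l$ clipped at $\pm t$, and put $\sigma=\|G_l\|_2$. Then $t^2\le n\sigma^2$. The variable $Z(x)=\sum_i\xi_iG_l^2(x-X_i)$ is at most $Z_l(x)$. Since $h\le1$ and $\int h=\kappa$,

$$\int\mathbf EZ=n\kappa\sigma^2,\qquad\int\mathbf EZ^2\le n\kappa t^2\sigma^2+n^2\int(G_l^2*h)^2\le2n^2\kappa\sigma^4 .$$

Hölder's inequality, $\int\mathbf EZ\le(\int\mathbf E\sqrt Z)^{2/3}(\int\mathbf EZ^2)^{1/3}$, now gives

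$$Q_l\ge\kappa\sqrt{n/2}\,\|G_l\|_2 .$$

Next, for fixed $x$, each event $\{\xi_i=1,\ x-X_i\in D\}$ has probability at most $1/n$. Keeping only the outcomes in which exactly one of these events occurs, we find

$$Q_l\ge n\kappa\left(1-\frac1n\right)^{n-1}\int_D|K_l|\ge\frac{n\kappa}e\|K_l-G_l\|_1 .$$

Thus $G=\sum_lG_l$ has $\|G\|_W\le C\sqrt nR_n/\kappa$ and $\|K-G\|_1\le CR_n/\kappa$. Finally, $\|f-G*f\|_1\le2R_n+\|K-G\|_1$. □

The next lemma is a penalized form of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001).

LEMMA 2. *Let $\{V_\alpha\}$ be a finite family of linear spaces of real integrable functions on an interval. Suppose that $\dim V_\alpha\le d_\alpha$, where $d_\alpha\ge1$, and that $\sum_\alpha e^{-w_\alpha}\le1$. There is an estimate $g_n$ such that, for every density $f$ on the interval and every $\alpha$,*

$$\mathbf E\|g_n-f\|_1\le3\inf_{v\in V_\alpha}\|f-v\|_1+C\sqrt{(d_\alpha+w_\alpha)/n}.$$

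PROOF. To ensure measurability, let the functions below range over countable dense subsets of the spaces. Let $\mu$ and $\mu_n$ be the true and empirical measures, and put

$$Z_{\alpha\alpha'}=\sup_{v\in V_\alpha,\,v'\in V_{\alpha'}}\Big|\int{\rm sgn}(v-v')\,d(\mu_n-\mu)\Big| .$$

The positivity sets of a $d$-dimensional space have Vapnik–Chervonenkis dimension at most $d$, and the expected uniform deviation of $\mu_n$ over such a class is at most $C\sqrt{d/n}$ (Devroye and Lugosi, 2001, chapters 3 and 4). Also, the bounded difference inequality gives $\mathbf P\{Z_{\alpha\alpha'}>\mathbf EZ_{\alpha\alpha'}+t\}\le e^{-nt^2/2}$. Take $\pi_\alpha=C\sqrt{(d_\alpha+w_\alpha)/n}$ with $C$ large enough. By the union bound,

$$Z=\max_{\alpha,\alpha'}(Z_{\alpha\alpha'}-\pi_\alpha-\pi_{\alpha'})_+$$

satisfies $\mathbf P\{Z>t\}\le e^{-nt^2/2}$, so $\mathbf EZ\le2/\sqrt n$.

For $v\in V_\alpha$ define

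$$\Gamma(\alpha,v)=\pi_\alpha+\sup_{\alpha',\,v'\in V_{\alpha'}}\left(\Big|\int{\rm sgn}(v-v')\,(v\,dx-d\mu_n)\Big|-\pi_{\alpha'}\right).$$

Then $0\le\Gamma(\alpha,v)\le\|v-f\|_1+2\pi_\alpha+Z$. Moreover, $\|v-v'\|_1\le\Gamma(\alpha,v)+\Gamma(\alpha',v')$, because the penalties cancel. Let $g_n$ minimize $\Gamma$ to within $n^{-1/2}$. For every $(\alpha,v)$ we obtain $\|g_n-f\|_1\le3\|v-f\|_1+4\pi_\alpha+2Z+n^{-1/2}$. □

We now put an admissible rate on a dyadic scale. By (2), the function $N(x)=x\rho(x)^2$ is continuous and increases from $1$ to infinity. For $j\ge0$ define

$$N(m_j)=2^j,\qquad\varepsilon_j=\rho(m_j),\qquad k_j=\varepsilon_j^{-2},\qquad\delta_j=\rho(k_j),\qquad n_j=2^j/\delta_j^2 .$$

A sequence **grows geometrically** if the ratios of consecutive terms lie in a compact subset of $(1,\infty)$.

LEMMA 3. *The sequences $m_j$, $k_j$, $n_j$, $1/\varepsilon_j$, $1/\delta_j$ and $\delta_j/\varepsilon_j=\sqrt{N(k_j)}$ start at $1$ and grow geometrically. Furthermore, $\rho^*(n_j)=\delta_j$, $m_j\le n_j^2$, and*

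$$\frac{k_j}{n_j}=\frac{2^{-j}\delta_j^2}{\varepsilon_j^2}\le2^{-(1-2\gamma_2)j}.\tag{4}$$

PROOF. The growth statements follow from (2) and from

$$\lambda^{1-2\gamma_2}\le N(\lambda x)/N(x)\le\lambda^{1-2\gamma_1}.$$

We have $m_j=2^jk_j$ and $k_j/n_j=N(k_j)/N(m_j)$, which gives (4). Both $2^j$ and $k_j$ are at most $n_j$, so $m_j\le n_j^2$. In (1), the first term decreases in $m$ and the second increases. When $n=n_j$, both equal $\delta_j$ at $m=m_j$. □

## 5. Construction of the estimates.

Apply Lemma 1 at the sample sizes $k$ and $m$. This gives functions $G$ and $H$ with

$$\|f-G*f\|_1\le a,\quad\|G\|_W\le A,\qquad\|f-H*f\|_1\le b,\quad\|H\|_W\le B,$$

where $a=a_k$, $A=\sqrt k\,a$, $b=a_m$ and $B=\sqrt m\,b\ge1$. These functions enter only the analysis. The role of $H$ is to show that $\varphi$ is small outside a few frequencies, and $G$ then turns this uniform bound into an $L_1$ approximation.

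Fix a density $F$ with finite first moment whose Fourier transform vanishes outside $[-1,1]$. Put $F_T(x)=TF(Tx)$. Since $\omega$ is subadditive, $\|f-F_T*f\|_1\le C\omega(1/T)$.

PROOF OF THEOREM 2. Let $\varphi_n$ be the empirical characteristic function of the first $\lfloor n/2\rfloor$ observations. Rank the integers $1\le j\le T$ by decreasing values of $|\varphi_n(2\pi j)|$. For $0\le M\le T$, let $V_M$ be spanned by the constants and by the functions $\cos2\pi jx$ and $\sin2\pi jx$ for the first $M$ integers in this ranking. Define $g_n$ by applying Lemma 2 on $[0,1]$ to the remaining observations, with $d_M=2M+1$ and $w_M=M+1$.

By Hoeffding's inequality,

$$\zeta=\max_{1\le j\le T}|\varphi_n(2\pi j)-\varphi(2\pi j)|$$

satisfies $\mathbf E\zeta\le C\sqrt{\log T/n}$. Write $u^\circ=\sum_lu(\cdot+l)$ for the periodization of a function $u$. Parseval's identity for $G^\circ$ and $H^\circ$ gives

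$$\sum_j|\hat G(2\pi j)|^2\le A^2,\qquad\sum_j|\hat H(2\pi j)|^2\le B^2 .$$

As in Devroye (1988), we use the inequality $|\varphi|\,|1-\hat H|\le b$. It shows that $|\varphi(2\pi j)|\le2b$ for all but at most $4B^2$ integers $j$.

Take $M=\min(T,\lfloor4B^2\rfloor)$, and let $j\le T$ be ranked after the first $M$ integers. Among these $M$ integers and $j$ itself, some $j'$ has $|\varphi(2\pi j')|\le2b$. Since $|\varphi_n(2\pi j)|\le|\varphi_n(2\pi j')|$, it follows that $|\varphi(2\pi j)|\le2b+2\zeta$.

Now let $v=F_T*G*f$. Its periodization is a real trigonometric polynomial of degree at most $T$, and

$$\int_0^1|f-v^\circ|\le\|f-v\|_1\le a+C\omega(1/T).$$

Its $j$-th coefficient has modulus at most $|\hat G(2\pi j)\varphi(2\pi j)|$. Deleting the frequencies that are absent from $V_M$ therefore changes $v^\circ$ by at most $2A(b+\zeta)$ in $L_2[0,1]$, and hence in $L_1[0,1]$. Lemma 2, used conditionally on the first part of the sample, yields

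$$\mathbf E\|g_n-f\|_1\le C\left(a+Ab+A\sqrt{\log T/n}+B/\sqrt n+\omega(1/T)\right).$$

Substituting the values of $a,A,b,B$ finishes the proof. □

On the line, a small $L_2$ norm no longer implies a small $L_1$ norm. We therefore work with frequency bands, and approximate the remainder separately on each unit interval.

PROOF OF THEOREM 3. *The estimate.* Put $T=\lceil n^{\log n}\rceil$ and $D=\lceil\log n\rceil$. For nonempty $S\subset\{-T,\ldots,T\}$, let $V_S$ consist of the real parts of the functions $\sum_{j\in S}q_j(x)e^{-ijx}$, where the $q_j$ are complex polynomials of degree less than $D$. In Lemma 2 we may take $d_S=2D|S|$ and $w_S=|S|\log(4T+2)$. Then $d_S+w_S\le C|S|\log^2n$.

On $I_l$, apply Lemma 2 to the $\nu_l$ observations that fall there, and multiply the result by $\nu_l/n$. Use zero if $\nu_l=0$. This defines $g_n$. Condition on $\nu_l$, and use $\mathbf E\sqrt{\nu_l}\le\sqrt{np_l}$ and $\mathbf E|\nu_l/n-p_l|\le\sqrt{p_l/n}$. For every $S$ we get

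$$\mathbf E\int_{I_l}|g_n-f|\le3\inf_{u\in V_S}\int_{I_l}|f-u|+C\tau_l\sqrt{|S|},\qquad\tau_l=\sqrt{p_l/n}\,\log n.\tag{5}$$

Intervals with $p_l=0$ contribute no error.

*Frequency bands.* Choose real Schwartz functions $\Delta$ and $\Theta$ such that $\hat\Delta$ vanishes outside $[-1,1]$, $\sum_j\hat\Delta(t-j)=1$, and $\hat\Theta=1$ on $[-1,1]$. Put $\Delta_j(x)=e^{-ijx}\Delta(x)$ and $\Theta_j(x)=e^{-ijx}\Theta(x)$. Then

$$\Big(\sum_j\|\Theta_j*u\|_1^2\Big)^{1/2}\le C\|u\|_W.\tag{6}$$

Indeed, it suffices to consider $u$ supported on one interval $I_l$. Bessel's inequality then gives

$$\sum_j|\Theta_j*u(x)|^2\le2\pi\|u\|_2^2\sup_{y\in I_l}|\Theta(x-y)|^2,$$

and (6) follows from Minkowski's integral inequality.

Let $S_0=\{j:|j|\le T,\ \|\Theta_j*H\|_1>1/2\}$. By (6), $|S_0|\le CB^2$. The identity

$$\Delta_j*f=\Delta_j*(f-H*f)+(\Theta_j*H)*(\Delta_j*f)$$

shows that $\|\Delta_j*f\|_1\le Cb$ for the other indices with $|j|\le T$.

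Let $v=F_T*G*H*f$. Since $\|G\|_1\le A$, we have $\|f-v\|_1\le a+Ab+C\omega(1/T)$. Also $v=\sum_{|j|\le T}v_j$, where

$$v_j=\Delta_j*v=F_T*(\Theta_j*G)*(\Theta_j*H)*(\Delta_j*f).$$

From (6) and the Cauchy–Schwarz inequality,

$$\sum_j\|v_j\|_1\le CAB,\qquad\sum_{j\notin S_0}\|v_j\|_1\le CABb.\tag{7}$$

*Approximation on unit intervals.* The transform of $u_j=e^{ijx}v_j$ vanishes outside $[-1,1]$. By Bernstein's inequality, $\|u_j^{(q)}\|_1\le\|v_j\|_1$ for every $q$. On each $I_l$, replace $u_j$ by its Taylor polynomial of degree $D-1$ at $l$, and call the resulting modification of $v_j$ by the name $\tilde v_j$. The integral form of the remainder, together with $\sup_{I_l}|u_j|\le\int_{I_l}(|u_j|+|u_j'|)$, gives

$$\sum_l\sup_{I_l}|v_j-\tilde v_j|\le\frac{\|v_j\|_1}{(D-1)!},\qquad\sum_l\sup_{I_l}|\tilde v_j|\le3\|v_j\|_1 .$$

Since $k,m\le n^2$, we have $AB\le Cn^2/\kappa^2$. As $(D-1)!$ grows faster than every power of $n$, (7) implies

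$$\sum_j\|v_j-\tilde v_j\|_1\le\frac C{\kappa^2\sqrt n}.$$

It also implies that the numbers $r_l=\sum_{j\notin S_0}\|\tilde v_j\|_{L_2(I_l)}$ satisfy $\sum_lr_l\le CABb$.

We now use Maurey's sampling argument (see Pisier, 1981). For any integer $Q\ge1$, the function $\sum_{j\notin S_0}\tilde v_j$ is within $r_l/\sqrt Q$ in $L_2(I_l)$ of a linear combination of at most $Q$ of its terms. To see this, draw $Q$ terms independently with probabilities proportional to their norms, divide each by its probability, and average. The average is unbiased and has mean squared error at most $r_l^2/Q$.

Take $Q=1+\lfloor r_l/\tau_l\rfloor$, add the terms indexed by $S_0$, and take real parts. This gives an element of some $V_S$ with $|S|\le|S_0|+Q$. Insert it in (5) and sum over the intervals with $p_l>0$. With $\tau=\sum_l\tau_l$, we obtain

$$\mathbf E\|g_n-f\|_1\le C\Big(a+Ab+\omega(1/T)+\frac1{\kappa^2\sqrt n}+B\tau+\sum_l\sqrt{r_l\tau_l}\Big).$$

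The last sum is at most $C\sqrt{ABb\tau}\le C(Ab+B\tau)$. By (3), $n^{-1/2}\le CR_m\sqrt{m/n}$. The theorem follows. □

PROOF OF THEOREM 1, PARTS (i) AND (ii). Choose $j$ with $n_j\le n<n_{j+1}$. Since $\rho^*$ is nonincreasing, Lemma 3 gives $\rho^*(n)\asymp\delta_j$. It also gives $\log n=O(j+1)$. Take $k=\lceil k_j\rceil$ and $m=\lceil m_j\rceil$, both of which are at most $n^2$. Then

$$R_k=O(\delta_j),\qquad\sqrt k\,R_m=O(1),\qquad R_m\sqrt{m/n}=O\big(\sqrt{2^j/n_j}\big)=O(\delta_j).$$

Positive smoothness gives $\omega(n^{-\log n})=O(1/n)$, which is negligible because $\rho^*(n)\ge n^{-1/2}$.

For (i), use Theorem 2 with $T=\lceil n^{\log n}\rceil$, noting that $k\log T/n=O(1)$ by (4). For (ii), use Theorem 3. The moment condition and the Cauchy–Schwarz inequality imply $\sum_l\sqrt{p_l}<\infty$. □

## 6. Can any estimate do better?

Let $\psi$ be a nonzero real $C^\infty$ function supported in $[0,1/2]$, with $\int\psi=0$. For independent uniform signs $\sigma_{j\nu}$, put

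$$s_j(x)=\sum_{\nu=0}^{2^j-1}\sigma_{j\nu}\,\psi(2^jx-\nu/2),\qquad j\ge0 .$$

The summands have nonoverlapping supports in $[0,1/2]$. We need two facts of a classical kind. The first is a Salem–Zygmund (1954) estimate, and the second is a hypercube lower bound with an exponentially small exceptional set.

LEMMA 4. *There is an event $\mathcal E$ of probability at least $1/2$ on which, for all $j$, $t$ and $r\ge0$,*

$$|\hat s_j(t)|+|\hat s_j'(t)|\le C(r,\psi)\sqrt{j+1}\;2^{-j/2}(1+2^{-j}|t|)^{-r}.$$

PROOF. We have $\hat s_j(t)=2^{-j}\hat\psi(2^{-j}t)P_j(2^{-j-1}t)$, where $P_j(y)=\sum_\nu\sigma_{j\nu}e^{i\nu y}$. By Bernstein's inequality, $\|P_j'\|_\infty\le2^j\|P_j\|_\infty$. Hence $\|P_j\|_\infty$ is at most twice the maximum of $|P_j|$ on a grid of $C2^j$ points. By Hoeffding's inequality, $\|P_j\|_\infty\le C\sqrt{(j+1)2^j}$ except with probability $2^{-j-2}$. Let $\mathcal E$ be the event that this holds for all $j$, and use the rapid decay of $\hat\psi$ and $\hat\psi'$. □

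LEMMA 5. *Let $f_0$ be a density with $f_0\ge\lambda>0$ on $[0,1/2]$. Let $c>0$ satisfy $c\|\psi\|_\infty\le\lambda$ and $16c^2\|\psi\|_2^2\le\lambda$. Suppose that $0<\delta\le1$ and $n\delta^2\le2^j$, and put $f_\sigma=f_0+c\delta s_j$. For any estimate $g_n$, the fraction of sign vectors $\sigma$ for which*

$$\mathbf E_\sigma\|g_n-f_\sigma\|_1\le c\delta\|\psi\|_1/8$$

*is at most $2\exp(-2^j/32)$.*

PROOF. Let $A_\sigma$ be the event $\|g_n-f_\sigma\|_1\le c\delta\|\psi\|_1/4$. If $\sigma$ and $\sigma'$ differ in $d$ places, then $\|f_\sigma-f_{\sigma'}\|_1=2c\delta\|\psi\|_12^{-j}d$. So, for given data, the vectors $\sigma$ for which $A_\sigma$ occurs lie in a Hamming ball of radius $2^j/4$. By Hoeffding's inequality, they form a fraction at most $\exp(-2^j/8)$ of all vectors.

Under $f_0$, the likelihood ratio of $f_\sigma$ to $f_0$ for the whole sample has second moment

$$\Big(1+c^2\delta^2\int s_j^2/f_0\Big)^n\le\exp(2^j/16).$$

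By the Cauchy–Schwarz inequality, the average of $\mathbf P_\sigma\{A_\sigma\}$ over $\sigma$ is at most $\exp(2^j/32-2^j/16)$. Each $\sigma$ in the statement has $\mathbf P_\sigma\{A_\sigma\}\ge1/2$, by Markov's inequality. □

Fix an even $C^\infty$ density $\eta$, supported on $[-1,1]$ and positive inside, with $\hat\eta\ge0$. The convolution square of an even bump will do. Then $\hat\eta(t)\ge\cos1>1/2$ for $|t|\le1$. Put $\eta_j(x)=2^j\eta(2^jx)$. We construct our densities on $[-1,1]$; an affine map to $[0,1]$ changes neither $L_1$ errors nor $R_n$.

Write $\|K\|_*=\|(1+|x|)K\|_2$, so that $\|K\|_1\le C\|K\|_*$. For a density $f$ on $[-1,1]$, the Cauchy–Schwarz inequality gives the standard bound

$$\mathbf E\|f_{n,K}-K*f\|_1\le\frac1{\sqrt n}\int\sqrt{K^2*f}\le\frac{C\|K\|_*}{\sqrt n}.\tag{8}$$

PROOF OF THEOREM 1, PART (iii). Constants may depend on $\rho$, $\eta$ and $\psi$.

*The densities.* With the sequences of Lemma 3, put

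$$f=z+c\sum_{j\ge0}\delta_js_j,\qquad z=\sum_{j\ge0}(\varepsilon_j-\varepsilon_{j+1})\eta_j.\tag{9}$$

The peak $z$ is a density, and $z\ge2\lambda$ on $[0,1/2]$ for some $\lambda>0$. Take $c\le1$ so small that $c\|\psi\|_\infty\sum_j\delta_j\le\lambda$ and the conditions on $c$ in Lemma 5 hold. Then $f$ is a density for every choice of signs. Since $\varepsilon_j\le\delta_j$,

$$\omega(h)\le C\sum_j\delta_j\min(1,2^jh),$$

so $f$ has positive smoothness.

*The characteristic function.* Put $e(t)=\varepsilon_\ell$, where $\ell\ge0$ is the least integer with $|t|\le2^\ell$. Fix an integer $r$ such that $\varepsilon_j/\varepsilon_{j+1}\le2^{r-1}$ for all $j$. Summing separately over $j\ge\ell$ and $j<\ell$ gives

$$\sum_j\varepsilon_j(1+2^{-j}|t|)^{-r}\le Ce(t).\tag{10}$$

Hence $|\hat z|+|\hat z'|\le Ce$. The terms with $j\ge\ell$ show that $\hat z\ge e/2$.

Suppose now that $\mathcal E$ occurs. By (4), $\delta_j\sqrt{j+1}\,2^{-j/2}\le C\varepsilon_j$. Lemma 4 and (10) then give $\sum_j\delta_j(|\hat s_j|+|\hat s_j'|)\le Ce$. After decreasing $c$ once more, independently of the signs, we have

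$$|\varphi(t)|\ge e(t)/4,\qquad|\varphi(t)|+|\varphi'(t)|\le Ce(t).\tag{11}$$

*The kernels.* For a real $C^\infty$ function $u$ supported on $[-1,1]$, let $K[u]$ be the real function with Fourier transform $\hat u/\varphi$. By (10) and (11), for every $j$,

$$|\hat u/\varphi|+|(\hat u/\varphi)'|\le C\varepsilon_j^{-1}(1+2^{-j}|t|)^r(|\hat u|+|\hat u'|).$$

Plancherel's theorem, applied to $u$, to $xu$ and to their $r$-th derivatives, yields

$$\|K[u]\|_*\le C\varepsilon_j^{-1}\sum_{q=0}^r2^{-jq}\|u^{(q)}\|_2 .$$

In particular, $K[u]$ is integrable, $K[u]*f=u$, and $\int K[u]=\int u$. The same bound gives

$$\|K[\varepsilon_j\eta_j]\|_*\le C2^{j/2},\qquad\|K[\delta_js_j]\|_*\le C\delta_j/\varepsilon_j .$$

Given $n$, choose $I$ and $J$ with $m_I\le n<m_{I+1}$ and $k_J\le n<k_{J+1}$. Put

$$u=\sum_{j<I}(\varepsilon_j-\varepsilon_{j+1})\eta_j+\varepsilon_I\eta_I+c\sum_{j<J}\delta_js_j .$$

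Then $\int u=1$, so $K=K[u]$ is a kernel. By Lemma 3,

$$\|f-K*f\|_1\le C(\varepsilon_I+\delta_J)\le C\rho(n),$$

$$\|K\|_*\le C\big(\sqrt{N(m_I)}+\sqrt{N(k_J)}\big)\le C\sqrt n\,\rho(n).$$

By (8), $R_n(f)\le C\rho(n)$ for every $n$.

For the reverse inequality, take $G$ and $a_n$ from Lemma 1. If $a_n\ge\varepsilon_I/8$, then $a_n\ge\rho(n)/8$. Otherwise, (11) and $|\varphi||1-\hat G|\le a_n$ give $|\hat G|\ge1/2$ on $[-2^I,2^I]$. In that case

$$na_n^2\ge\|G\|_2^2\ge\frac{2^I}{4\pi}\ge\frac{n\rho(n)^2}{8\pi}.$$

Thus $R_n(f)\asymp\rho(n)$ on $\mathcal E$.

*The error of an arbitrary estimate.* Let $n_{j-1}<n\le n_j$. Then $n\delta_j^2\le2^j$ and $\rho^*(n)\le C\delta_j$. Condition on the signs at all levels other than $j$, and apply Lemma 5 with $f_0=f-c\delta_js_j$. The probability, over the signs, that

$$\mathbf E_f\|g_n-f\|_1\le c\delta_j\|\psi\|_1/8$$

is at most $2\exp(-2^j/32)$. These probabilities are summable in $n$, since $n_j$ grows only geometrically. By the Borel–Cantelli lemma, for almost every choice of signs the displayed inequality holds for only finitely many $n$. Some such choice lies in $\mathcal E$, and it gives the required density. □

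PROOF OF THEOREM 4. Theorem 2 with $k=m=n$ and $T=n^2$ gives the upper bound $O(n^{1/2-2\gamma})$, uniformly on $\mathcal F_n$. The bound $O(1)$ is trivial.

For the lower bound we may assume that $\gamma\ge1/4$, since the class grows as $\gamma$ decreases. Let $n$ be large. Put $\varepsilon=n^{-\gamma}$ and $\delta=\sqrt n\,\varepsilon^2\le1$, and let $j$ be the least integer with $2^j\ge n\delta^2$. Then $2^j\le2n$ and $j\to\infty$. Choose $\psi$ supported in $[1/8,3/8]$, and set

$$f=(1-\varepsilon)\eta+\varepsilon\eta_{j+3}+c\delta\,\eta_{j+3}*s_j .$$

The function $\eta_{j+3}*s_j$ has the same form as $s_j$, with $\psi$ replaced by the nonzero function $\eta_3*\psi$. For a small fixed $c$, the function $f$ is a density, $f\ge\eta/4$, and $\|f'\|_1\le Cn$. The conditions on $\kappa$ and $\omega$ therefore hold after rescaling. By Lemma 5, for any estimate we can choose the signs in $\mathcal E$ so that the expected error is at least a positive constant times $\delta$. It remains to show that $R_n(f)\le C\varepsilon$ for these signs.

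By Lemma 4, $c\delta|\hat s_j|\le C\sqrt{\log n/n}\le\varepsilon/2$. Define a real function $H$ by

$$\hat H=\frac{c\delta\hat s_j}{\varepsilon+c\delta\hat s_j}.$$

Then $|\hat H|+|\hat H'|\le C(\delta/\varepsilon)(|\hat s_j|+|\hat s_j'|)$, so $\|H\|_*\le C\delta/\varepsilon=C\sqrt n\,\varepsilon$. Taking Fourier transforms shows that

$$f-H*f=(1-\varepsilon)(\eta-H*\eta)+\varepsilon\eta_{j+3}.$$

Let $L(x)=\Theta(x/h)/h$, with $\Theta$ as in section 5 and $h=1/(n\varepsilon^2)=n^{2\gamma-1}$. All moments of $\Theta$ of positive order vanish. Hence $\|\eta-L*\eta\|_1=O(h^q)$ for every $q$, and in particular this norm is $O(n^{-1/2})$.

The function $K=L+H-L*H$ is a kernel. Since $\|L\|_*\le Ch^{-1/2}$ and $\int(1+|x|)|L|\le C$, it satisfies $\|K\|_*\le C\sqrt n\,\varepsilon$. Since $1-\hat K=(1-\hat L)(1-\hat H)$,

$$\|f-K*f\|_1\le(1+\|H\|_1)\|\eta-L*\eta\|_1+\varepsilon(1+\|L\|_1)\le C\varepsilon .$$

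By (8), $R_n(f)\le C\varepsilon$. □
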